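# Communication-efficient $k$-Means at the Edge: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Lu et al. on offloading $k$-means from a data source to an edge server. It asserts that, after near-linear work at the source, a message whose size depends on neither the cardinality $n$ nor the dimension $d$ lets the server output near-optimal centers. We show that: (i) the theorem is false as stated, and any protocol that delivers approximate centers needs about $kd$ scalars; (ii) its error, communication and complexity bounds are all attainable with one message if the server outputs a rule that assigns points to clusters; and (iii) a second exchange with $kd$ more scalars delivers the centers. The proof of (ii) and (iii) uses no coreset theorem, principal component analysis or VC theory. Its only outside tools are textbook inequalities and the moments of the $\chi^2$ distribution.

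## 1 Introduction

In edge-based learning, a weak device holds the data and a nearby server has the computing power. For $k$-means clustering, the device can shrink its data by *dimensionality reduction (DR)*, which shortens each point, and by *cardinality reduction (CR)*, which keeps a few weighted points.

Lu et al. [1] compose a Johnson–Lindenstrauss (JL) projection, the coreset construction of Feldman, Schmidt and Sohler (FSS) [2], and a second JL projection. Their main result [1, Theorem 4.4] states that the server obtains $(1+O(\epsilon))$-approximate centers from $\tilde O(k^3/\epsilon^6)$ scalars, while the source performs $\tilde O(nd/\epsilon^2)$ operations.

Our aim was a simpler proof of this theorem. **We do not prove it as stated, because it is false.** A message of constant size cannot locate even one point of $\mathbb R^d$. We therefore identify what must change and give an elementary proof of the corrected statement.

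One idea both repairs and simplifies the argument: *allow only centers that are averages of $O(1/\epsilon)$ sampled points.* There are few enough of them for a union bound to handle both the sampling and the projection. A projected center also has a natural preimage, namely the same average of the original points.

### 1.1 Summary of Contributions

1) We show that (i) the algorithm of [1], with the inverse suggested there, has unbounded approximation error, and (ii) no protocol can deliver approximate centers at a communication cost independent of $d$.

2) We give a DR+CR+DR algorithm with near-linear complexity at the source. After one message of $\tilde O(k^2/\epsilon^6)$ scalars, the server has a $(1+\epsilon)$-approximate assignment rule. After $kd$ more scalars, it has $(1+\epsilon)$-approximate centers. This is our main result (Theorem 5.1), and its proof is self-contained.

3) As a complement, we show that the algorithm of [1] attains its stated factor and success probability if its last step is replaced by an exchange costing $kd$ scalars.

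**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the negative results and Section 5 the positive ones. Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

The individual ingredients of our proof are known. We group them by their role.

**Dimensionality reduction (DR):** Random projections [3] preserve the $k$-means costs of partitions [4], [5]. Charikar and Waingarten [6] stress that preserving all partitions differs from preserving all sets of centers. They also average distortions against sensitivities, as we do. Kerber and Raghvendra [7] apply the JL lemma to all candidate solutions generated by a few points. Lifting a projected clustering by averaging the original points is standard; see, e.g., [8].

**Cardinality reduction (CR):** Sensitivity sampling and the bounding of sensitivities from a rough solution are due to Langberg and Schulman [9]; see also [10]. We obtain the rough solution by $D^2$-sampling [11], following the analysis of Aggarwal, Deshpande and Kannan [12]. Approximating a mean by a few points is Maurey's argument. It was applied to clustering by Inaba, Katoh and Imai [13], and its greedy form goes back to Jones [14].

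**Weak coresets:** This is the closest work. Feldman, Monemizadeh and Sohler [15] obtain summaries of size $\mathrm{poly}(k,1/\epsilon)$ by restricting the centers to averages of a few sampled points. That idea is theirs. Prabhu, Schwiegelshohn and Shyam [16] round arbitrary solutions to such averages and reach size $\tilde O(k/\epsilon^3)$, which is smaller than our sample. Their Euclidean construction removes the dependence on $n$ by first invoking a strong coreset theorem [17]. We instead condition on the samples that define a solution, which is the sample compression argument of Littlestone and Warmuth [18].

**Communication cost:** The bit complexity of summarizing clustering costs is studied in [19], and distributed protocols in [20]. Our lower bound is a routine counting argument.

*Limitations & improvements:* The argument of [1], even once repaired, rests on the FSS theorem, whose proof combines principal component analysis, an approximation algorithm and a VC-dimension sampling bound. A proof through [16] would also rest on a strong coreset theorem. Ours needs none of these, and one moment estimate covers both projections and the assignment rule. We do not try to minimize the message size.

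## 3 Background and Formulation

### 3.1 Notations & Definitions

The dataset $P$ consists of $n$ points of $\mathbb R^d$. Repetitions are allowed, among both points and centers. For a finite collection $X$ of centers, let
$$D(p,X):=\min_{x\in X}\|p-x\|^2,\qquad \mathrm{cost}(P,X):=\sum_{p\in P}D(p,X).$$
Fix a minimizer $X^*$ among collections of $k$ centers, and write $\mathrm{opt}(P):=\mathrm{cost}(P,X^*)$. For a list $S=(s_i)$ with weights $w_i>0$, put $\mathrm{cost}(S,X):=\sum_i w_iD(s_i,X)$.

If a cluster has total weight $W$ and weighted mean $\mu$, expanding squares gives
$$\sum_i w_i\|s_i-x\|^2=\sum_i w_i\|s_i-\mu\|^2+W\|\mu-x\|^2,\tag{1}$$
$$\sum_i w_i\|s_i-\mu\|^2=\frac1{2W}\sum_{i,j}w_iw_j\|s_i-s_j\|^2.\tag{2}$$
The cost of a partition is the sum of (2) over its clusters. By (1), $\mathrm{opt}$ is also the least cost of a partition into at most $k$ clusters. By (2), a map that changes all squared pairwise distances by a factor of at most $a$ does the same to all partition costs, and hence to $\mathrm{opt}$.

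We write $[N]:=\{1,\dots,N\}$. In communication bounds, $\tilde O$ hides factors polylogarithmic in $k$, $1/\epsilon$ and $1/\delta$. In complexity bounds it may also hide powers of $\log n$.

### 3.2 Probabilistic Tools

**Chernoff bound:** Let $\bar Z$ be the average of $L$ i.i.d. variables with mean $\nu$ and values in $[0,T\nu]$. For $0<\eta\le1$, each of the events $\bar Z>(1+\eta)\nu$ and $\bar Z<(1-\eta)\nu$ has probability at most $\exp(-\eta^2L/(3T))$.

**Gaussian projections:** A *Gaussian projection* with $m$ rows is an $m\times d$ matrix $\pi$ with i.i.d. $\mathcal N(0,1/m)$ entries. Its distortion at a vector $v$ is
$$\rho(v):=\max\left\{\frac{\|\pi v\|^2}{\|v\|^2},\frac{\|v\|^2}{\|\pi v\|^2}\right\},\qquad \rho(0):=1.$$

**Lemma 3.1.** *If $m=2ru$ for integers $r\ge2$ and $u\ge1$, then every fixed $v$ satisfies $\mathbb E\,\rho(v)^u\le 2\left(\frac r{r-1}\right)^u$.*

### 3.3 Problem Statement

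The source holds $P$, and the server must produce the output. As in [1], shared random matrices are free, and there are three metrics.

- *Approximation error:* A collection $X$ of $k$ centers is an $\alpha$-approximation if $\mathrm{cost}(P,X)\le\alpha\,\mathrm{opt}(P)$. An *assignment rule* $h:\mathbb R^d\to[k]$ is an $\alpha$-approximation if the partition it induces on $P$ costs at most $\alpha\,\mathrm{opt}(P)$. The theorems of [1] concern centers.
- *Communication cost:* This is the number of scalars sent by the source.
- *Complexity:* This is the number of operations at the source. An arithmetic operation or a uniform or Gaussian draw counts as one.

As in [1, Section 4], upper bounds ignore rounding errors. The general lower bound is in bits, since a single real number of unlimited precision could encode any message.

## 4 Limits of Joint DR and CR

### 4.1 An Existing DR+CR+DR Algorithm

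In [1, Algorithm 3], the source computes $P'=\pi_1(P)$, a coreset $S$ of $P'$, and $S'=\pi_2(S)$, where $\pi_1,\pi_2$ are JL projections. The server finds optimal centers $X'$ for $S'$ and returns a preimage $X$ of $X'$ under $\pi_2\pi_1$. Any preimage is allowed, and the Moore–Penrose inverse is the suggested choice.

**Claim** ([1, Theorem 4.4]). *If $\min(n,d)\gg k,1/\epsilon,1/\delta$, then $X$ is a $(1+\epsilon)^9/(1-\epsilon)$-approximation with probability at least $(1-\delta)^3$, the communication cost is $\tilde O(k^3/\epsilon^6)$, and the complexity is $\tilde O(nd/\epsilon^2)$.*

The proof in [1] begins with
$$\mathrm{cost}(P,X)\le(1+\epsilon)^2\,\mathrm{cost}(\pi_1(P),\pi_1(X)).$$
The JL lemma gives this for an $X$ chosen independently of $\pi_1$, but the output depends on $\pi_1$. Nor can the inequality be assumed for all $X$ at once. Translating $X$ along $\ker\pi_1$ fixes the right side and makes the left side arbitrarily large.

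The conclusion itself fails.

**Theorem 4.1.** *Let $\pi_1$ be a random linear map on $\mathbb R^d$ of rank less than $d$, whose distribution does not depend on the data. Consider an algorithm whose centers always lie in $(\ker\pi_1)^\perp$. For all $n\ge k\ge1$, $\alpha\ge1$ and $\gamma>0$, there is a set of $n$ distinct points on which it returns an $\alpha$-approximation with probability less than $\gamma$.*

The Moore–Penrose inverse of $\pi_2\pi_1$ has range $(\ker\pi_2\pi_1)^\perp\subseteq(\ker\pi_1)^\perp$. Thus Theorem 4.1 refutes the Claim, even in exact arithmetic. It also refutes the approximation guarantees in [1, Theorems 4.2, 4.3 and 5.4], whose algorithms end in the same way.

### 4.2 Arbitrary Algorithms

A different inverse or more interaction does not help. Below, messages are self-delimiting, so the server's output is determined by its random coins and the concatenation of the bits it receives.

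**Theorem 4.2.** *Let $k\le\min(n,2^{\ell d})$, $1\le\alpha<\infty$ and $\gamma>0$. Suppose that in a randomized, possibly interactive protocol the source sends at most $M$ bits. Suppose also that, for every dataset of $n$ points in $\{0,\dots,2^\ell-1\}^d$, the server outputs $\alpha$-approximate centers with probability at least $\gamma$. Then*
$$M\ge kd\ell-k\log_2k-\log_2(2/\gamma).$$

*Remark:* With $\ell$-bit scalars, this is $kd$ scalars minus a term independent of $d$. A correct version of the Claim must therefore either pay this amount or give up the coordinates of the centers. We now treat both options together.

## 5 Joint DR and CR with Sparse Centers

Given $\epsilon,\delta\in(0,1)$, set
$$\delta'=\frac\delta4,\quad r=\left\lceil\frac{26}\epsilon\right\rceil,\quad\theta=\frac r{r-1},\quad t=\left\lceil54\left(k+\ln\frac1{\delta'}\right)\right\rceil,\quad T=324(t+2).$$
The sample size $N$ is the least positive integer with
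$$N\ge6Tr^2\left(kr\ln N+\ln\frac2{\delta'}\right).\tag{3}$$
The target dimension is $m=2ru$, where $u=\lceil r\ln(4N^{r+1}/\delta')\rceil$. Thus
$$N=\tilde O(k^2/\epsilon^3),\qquad m=\tilde O(1/\epsilon^3),\qquad N\ge\max(T,kr^2),\qquad u\ge2.$$

### 5.1 Sparse Centers

For a list $S=(s_1,\dots,s_N)$ and an index array $I\in[N]^{k\times r}$, let $S[I]$ be the $k$ centers
$$x_j=\frac1r\left(s_{I_{j1}}+\dots+s_{I_{jr}}\right),\qquad j\in[k].$$
Every linear map $\pi$ satisfies $\pi(S[I])=(\pi S)[I]$. Restricting to such centers loses little.

**Lemma 5.1.** *Given a weighted list $S$ of $N$ points and any $k$ centers $Y$, a greedy procedure $\mathrm{round}(S,w,Y)$ finds an array $I$ with $\mathrm{cost}(S,S[I])\le\theta\,\mathrm{cost}(S,Y)$.*

### 5.2 Cardinality Reduction

The source builds a probability distribution $q$ on $P$ in three steps. The projection in the first step serves only to save time.

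1. Draw a Gaussian projection $\pi_0$ with $8\lceil3\ln(n^2/\delta')\rceil$ rows and compute $\pi_0(P)$.
2. Start with a set $B$ containing one point of $P$. Then, $t$ times, add a point $p\in P$ drawn with probability proportional to $D(\pi_0p,\pi_0B)$. Stop early if all these values vanish.
3. For each $p$, choose $b(p)\in B$ minimizing $\|\pi_0(p-b(p))\|$. Let $n_p$ be the number of $p'\in P$ with $b(p')=b(p)$, and let $\Phi=\sum_p\|p-b(p)\|^2$. With $0/0:=0$, take $q(p)$ proportional to
$$g(p):=\frac{\|p-b(p)\|^2}{\Phi}+\frac1{n_p}.$$

**Lemma 5.2.** *With probability at least $1-2\delta'$,*
$$D(p,X)\le T\,q(p)\,\mathrm{cost}(P,X)\quad\text{for all $p\in P$ and all collections $X$ of $k$ centers.}\tag{4}$$

Now draw $s_1,\dots,s_N$ independently from $q$, with weights $w_i=1/(Nq(s_i))$.

**Lemma 5.3.** *If $q$ satisfies (4), then with probability at least $1-\delta'$,*
$$\mathrm{cost}(S,X^*)\le\theta\,\mathrm{opt}(P)\quad\text{and}\quad\mathrm{cost}(P,S[I])\le\theta^2\,\mathrm{cost}(S,S[I])\ \text{ for all }I.$$

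### 5.3 Dimensionality Reduction

Let $C$ be the set of averages of $r$ entries of $S$, with repetition, so that $|C|\le N^r$. Let $\pi$ be an independent Gaussian projection with $m$ rows and distortion $\rho$. Define
$$\rho_p:=\max_{c\in C}\rho(p-c).$$
The server's choice of centers will depend on $\pi$, but the set $C$ does not. This is what closes the gap described in Section 4.1.

**Lemma 5.4.** *For any fixed $q$ and $S$, with probability at least $1-\delta'$,*
$$\rho_{s_i}\le\theta^2\ \text{ for all }i\in[N]\quad\text{and}\quad\sum_{p\in P}Tq(p)\,\rho_p^u\le\theta^{2u}.$$

### 5.4 Communication-efficient DR+CR+DR

Algorithm 1 combines these steps. As in [1], $\mathrm{kmeans}$ is an exact solver for weighted $k$-means, run at the server.

> **Algorithm 1: $k$-Means with Sparse Centers**
>
> **Input:** dataset $P$, parameters $k,\epsilon,\delta$, shared Gaussian projection $\pi$ with $m$ rows
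>
> **Output:** assignment rule $h$ (Phase I) and centers $X$ (Phase II)
>
> *Phase I, data source:*
> 1. Compute $q$ and draw the weighted sample $(S,w)$ as in Section 5.2.
> 2. Send $S'\leftarrow\pi(S)$ and $w$.
>
> *Phase I, server:*
>
> 3. $Y\leftarrow\mathrm{kmeans}(S',w,k)$.
> 4. $I\leftarrow\mathrm{round}(S',w,Y)$ and $(x'_1,\dots,x'_k)\leftarrow S'[I]$.
> 5. Output the rule $h(p):=\arg\min_j\|\pi p-x'_j\|$, breaking ties by index.
>
> *Phase II (only if coordinates are needed):*
>
> 6. The server sends the $kr$ indices in $I$.
> 7. The source sends $X=(x_1,\dots,x_k)\leftarrow S[I]$, and the server outputs $X$.

**Theorem 5.1.** *For every dataset $P$ and all $\epsilon,\delta\in(0,1)$, Algorithm 1 has the following properties:*

1. *with probability at least $1-\delta$,*
$$\sum_{p\in P}\|p-x_{h(p)}\|^2\le(1+\epsilon)\,\mathrm{opt}(P),$$
*so both $h$ and $X$ are $(1+\epsilon)$-approximations;*
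2. *the communication cost is $\tilde O(k^2/\epsilon^6)$ in Phase I and $kd$ in Phase II;*
3. *the complexity at the source is $O(nd\log(n/\delta))$, provided that $d\ge t$ and $n\ge Nm$.*

*Remark:* The proviso in 3) is an explicit form of the assumption $\min(n,d)\gg k,1/\epsilon,1/\delta$. Since $1+\epsilon\le(1+\epsilon)^9/(1-\epsilon)$ and $1-\delta\ge(1-\delta)^3$, Phase I meets every bound in the Claim with a single message, with an assignment rule in place of centers. Phase II adds the cost that Theorem 4.2 shows to be necessary. On the inputs of that theorem each $rx_j$ is an integer vector, so Phase II needs only $kd(\ell+\lceil\log_2r\rceil)$ bits from the source.

### 5.5 Repairing the Existing Algorithm

The next result is not used in Theorem 5.1. It shows that the summary of [1] is sound and that only its decoding needs to change. Recall that $(S,\Delta,w)$ is an *$\epsilon$-coreset* of $P'$ if $\mathrm{cost}(S,Y)+\Delta$ lies within $(1\pm\epsilon)\,\mathrm{cost}(P',Y)$ for every collection $Y$ of $k$ centers.

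Keep the message of Section 4.1, and let the server reply with an optimal partition of $S'$. The source then does the following.

1. It computes the weighted means $Y$ of the corresponding clusters of $S$.
2. It partitions $P$ according to which center of $Y$ is nearest to $\pi_1(p)$.
3. It sends the means $X$ of these clusters of $P$.

Empty clusters receive arbitrary centers. If $d'$ is the dimension of $P'$, this adds $kd$ scalars and $O(nd+(nk+|S|)d')$ operations, which is within the complexity bound of the Claim.

**Theorem 5.2.** *Suppose that each of the three reductions succeeds with probability at least $1-\delta$, given the earlier ones. Success for $\pi_1$ or $\pi_2$ means preserving the pairwise distances of its input up to a factor $1+\epsilon$. Success for the CR step means returning an $\epsilon$-coreset with positive weights and $\Delta\ge0$. Then $X$ is a $(1+\epsilon)^9/(1-\epsilon)$-approximation with probability at least $(1-\delta)^3$.*

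### 5.6 Summary of Comparison

| Algorithm | Output | Approximation factor | Communication cost | Complexity | Uses a coreset theorem |
|---|---|---|---|---|---|
| [1, Algorithm 3] | centers | unbounded | $\tilde O(k^3/\epsilon^6)$ | $\tilde O(nd/\epsilon^2)$ | yes |
| Section 5.5 | centers | $(1+\epsilon)^9/(1-\epsilon)$ | $kd+\tilde O(k^3/\epsilon^6)$ | $\tilde O(nd/\epsilon^2)$ | yes |
| Algorithm 1, Phase I | rule | $1+\epsilon$ | $\tilde O(k^2/\epsilon^6)$ | $\tilde O(nd)$ | no |
| Algorithm 1, both phases | centers | $1+\epsilon$ | $kd+\tilde O(k^2/\epsilon^6)$ | $\tilde O(nd)$ | no |

## 6 Conclusion

A message of size independent of $n$ and $d$ is enough for a server to find a near-optimal rule for clustering a remote dataset. Contrary to [1, Theorem 4.4], it is not enough to locate the centers, which takes about $kd$ further scalars. Restricting the centers to short averages of sampled points attains both costs at near-linear complexity, with an elementary proof.

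## Appendix A: Proofs

The proof of the main result consists of A.1 and A.4–A.8.

### A.1 Proof of Lemma 3.1

The case $v=0$ is trivial. Otherwise put $R=\|\pi v\|^2/\|v\|^2$. Then $mR$ is $\chi^2$ with $m>2u$ degrees of freedom, so
$$\mathbb ER^u=\prod_{i=0}^{u-1}\left(1+\frac{2i}m\right),\qquad\mathbb ER^{-u}=\prod_{i=1}^{u}\left(1-\frac{2i}m\right)^{-1}.$$
Since $2i/m\le1/r$, every factor is at most $r/(r-1)$. Finally, $\rho(v)^u\le R^u+R^{-u}$. ∎

### A.2 Proof of Theorem 4.1

Every realization of $V=(\ker\pi_1)^\perp$ is a proper subspace, so it meets the unit sphere in a null set. By Fubini's theorem, some fixed unit vector $v$ has $\mathrm{dist}(v,V)>0$ almost surely.

Let $P$ consist of $n$ distinct points within distance $\tau$ of $v$. Then $\mathrm{opt}(P)\le n\tau^2$, while every point of $P$ is at distance at least $\mathrm{dist}(v,V)-\tau$ from every output center. An $\alpha$-approximation therefore requires $\mathrm{dist}(v,V)\le(1+\sqrt\alpha)\tau$. The probability of this event tends to $0$ as $\tau\to0$. ∎

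Centering the data does not help. For $k\ge2$ and even $n$, the same proof applies to a symmetric set of points near $v$ and $-v$.

### A.3 Proof of Theorem 4.2

Let $Z$ be a uniformly random $k$-subset of $\{0,\dots,2^\ell-1\}^d$, padded to $n$ points with copies of its elements. The optimum is $0$, so the server succeeds only if its set of centers is $Z$. For fixed coins, the server has fewer than $2^{M+1}$ possible outputs. Averaging over the coins gives
$$\gamma\le2^{M+1}\binom{2^{\ell d}}{k}^{-1}\le2^{M+1}\left(\frac k{2^{\ell d}}\right)^k.$$
Taking logarithms proves the bound. ∎

Repeated points are not essential for protocols that accept real inputs. Pad instead with distinct points within distance $\tau$ of $Z$, where $\alpha n\tau^2<1/4$. Any $\alpha$-approximation then has a center at distance less than $1/2$ from each point of $Z$, so rounding it recovers $Z$.

### A.4 Proof of Lemma 5.1

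Partition $S$ by nearest center in $Y$. Consider a nonempty cluster with weight $W$, mean $\mu$ and cost $W\sigma^2$ about $\mu$. For any vector $v$, the weighted average of $\|v+s-\mu\|^2$ over the points $s$ of the cluster is $\|v\|^2+\sigma^2$.

Start from $v=0$. Then, $r$ times, pick the point $s$ of the cluster that minimizes $\|v+s-\mu\|$, and add $s-\mu$ to $v$. At the end $\|v\|^2\le r\sigma^2$, so the average $x$ of the chosen points satisfies $\|x-\mu\|^2\le\sigma^2/r$.

By (1), the cluster costs at most $(1+1/r)W\sigma^2\le\theta W\sigma^2$ about $x$, and at least $W\sigma^2$ about its center in $Y$. Record the chosen indices as a row of $I$, fill the rows of empty clusters arbitrarily, and sum over the clusters. ∎

### A.5 Proof of Lemma 5.2

*The set $B$ is a rough solution.* Fix $\pi_0$, and write $Q=\pi_0(P)$ and $B'=\pi_0(B)$. Take an optimal partition of $Q$ into nonempty clusters $Q_j$, with means $\mu_j$ and costs $|Q_j|\sigma_j^2$. At any stage of step 2, let $a_j=\mathrm{dist}(\mu_j,B')$. By (1),
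$$\mathrm{cost}(Q_j,B')\le|Q_j|(\sigma_j^2+a_j^2).$$
Call $Q_j$ *served* if $a_j\le3\sigma_j$. Served clusters stay served, and together they cost at most $10\,\mathrm{opt}(Q)$.

An unserved cluster costs at most $\frac{10}9|Q_j|a_j^2$. By Markov's inequality, at least $3/4$ of its points lie within $2\sigma_j$ of $\mu_j$, and drawing any of them serves the cluster. Each is at distance at least $a_j-2\sigma_j\ge a_j/3$ from $B'$. Together they cost at least $|Q_j|a_j^2/12$, which is at least $3/40$ of the cost of the cluster.

While $\mathrm{cost}(Q,B')>20\,\mathrm{opt}(Q)$, unserved clusters carry more than half of the cost. The next draw then serves a new cluster with probability at least $3/80>1/27$. Consequently, the quantity
$$2^{\#\{\text{unserved clusters}\}}\cdot\mathbf 1\{\mathrm{cost}(Q,B')>20\,\mathrm{opt}(Q)\},$$
which never increases, shrinks in expectation by a factor of at least $1-1/54$ per draw. After $t$ draws,
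$$\Pr\{\mathrm{cost}(Q,B')>20\,\mathrm{opt}(Q)\}\le2^ke^{-t/54}\le\delta'.$$

*Return to $\mathbb R^d$.* Apply Lemma 3.1 to $\pi_0$, with $4$ in place of $r$ and $u_0=\lceil3\ln(n^2/\delta')\rceil$ in place of $u$. By Markov's inequality and a union bound, some difference of two points of $P$ has distortion above $2$ with probability at most $n^2(2/3)^{u_0}\le\delta'$. Outside these two failure events, (2) gives
$$\Phi\le2\,\mathrm{cost}(Q,B')\le40\,\mathrm{opt}(Q)\le80\,\mathrm{opt}(P).$$

*Derivation of (4).* Let $X$ be any $k$ centers and $F=\mathrm{cost}(P,X)$, so that $\Phi\le80F$. We use the inequality $D(y,X)\le2\|y-z\|^2+2D(z,X)$ twice. Taking $y=b(p)$ and summing over the $z\in P$ with $b(z)=b(p)$ yields
$$n_pD(b(p),X)\le2\Phi+2F\le162F.$$
Taking $y=p$ and $z=b(p)$ then yields
$$D(p,X)\le160F\,\frac{\|p-b(p)\|^2}\Phi+\frac{324F}{n_p}\le324\,g(p)F.$$
Since $\sum_pg(p)\le1+|B|\le t+2$, we have $g(p)\le(t+2)q(p)$, and (4) follows. ∎

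### A.6 Proof of Lemma 5.3

For fixed centers $X$, the variables $D(s_i,X)/q(s_i)$ are i.i.d. with mean $\mathrm{cost}(P,X)$, and their average is $\mathrm{cost}(S,X)$. By (4), they lie in $[0,T\,\mathrm{cost}(P,X)]$. Put $\beta=\exp(-N/(6Tr^2))$. The Chernoff bound with $\eta=1/r$ and $X=X^*$ shows that the first assertion fails with probability at most $\beta$.

Now fix an array $I$ *before sampling*. Choose $kr$ indices that include all entries of $I$, and condition on the samples with these indices. This fixes $X=S[I]$. The other $L=N-kr$ samples are still i.i.d., and $L\ge(1-1/r)N\ge N/2$. Apply the Chernoff bound to them and drop the remaining nonnegative terms. Except with probability $\beta$,
$$\mathrm{cost}(S,X)\ge\frac LN\left(1-\frac1r\right)\mathrm{cost}(P,X)\ge\theta^{-2}\,\mathrm{cost}(P,X).$$
There are $N^{kr}$ arrays, and $(N^{kr}+1)\beta\le\delta'$ by (3). ∎

### A.7 Proof of Lemma 5.4

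Bounding the maximum over $C$ by a sum, Lemma 3.1 gives $\mathbb E\rho_p^u\le2N^r\theta^u$ for every $p$. Since $T\le N$ and $\theta^u\ge e^{u/r}\ge4N^{r+1}/\delta'$,
$$\mathbb E\left[\sum_{i=1}^N\rho_{s_i}^u+\sum_{p\in P}Tq(p)\rho_p^u\right]\le4N^{r+1}\theta^u\le\delta'\theta^{2u}.$$
By Markov's inequality, the bracket is at most $\theta^{2u}$ with probability at least $1-\delta'$. Its terms are nonnegative, so both assertions follow. ∎

### A.8 Proof of Theorem 5.1

For 1), the conclusions of Lemmas 5.2–5.4 hold together with probability at least $1-4\delta'=1-\delta$. Assume that they do. Let $I$ be the server's array, and let $J=\mathrm{round}(S,w,X^*)$. All centers of $S[I]$ and $S[J]$ lie in $C$, so
$$\begin{aligned}
\mathrm{cost}(P,X)&\le\theta^2\,\mathrm{cost}(S,S[I])&&\text{(Lemma 5.3)}\\
&\le\theta^4\,\mathrm{cost}(S',S'[I])&&\text{(Lemma 5.4)}\\
&\le\theta^5\,\mathrm{cost}(S',S'[J])&&\text{(Lemma 5.1 and optimality of $Y$)}\\
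&\le\theta^7\,\mathrm{cost}(S,S[J])&&\text{(Lemma 5.4)}\\
&\le\theta^8\,\mathrm{cost}(S,X^*)&&\text{(Lemma 5.1)}\\
&\le\theta^9\,\mathrm{opt}(P)&&\text{(Lemma 5.3).}
\end{aligned}$$
This handles the centers. Since $x'_j=\pi x_j$ and $h$ picks the nearest projected center,
$$\|p-x_{h(p)}\|^2\le\rho_p\,D(\pi p,\pi X)\le\rho_p^2\,D(p,X).$$
If $\mathrm{cost}(P,X)=0$, we are done. Otherwise the numbers $\lambda_p=D(p,X)/\mathrm{cost}(P,X)$ sum to $1$, and $\lambda_p\le Tq(p)$ by (4). Jensen's inequality and Lemma 5.4 give
$$\sum_p\lambda_p\rho_p^2\le\Big(\sum_p\lambda_p\rho_p^u\Big)^{2/u}\le\theta^4.$$
Hence
$$\sum_p\|p-x_{h(p)}\|^2\le\theta^4\,\mathrm{cost}(P,X)\le\theta^{13}\,\mathrm{opt}(P).$$
Finally, $\theta^{-13}\ge1-13/r\ge1-\epsilon/2\ge1/(1+\epsilon)$. The sum on the left bounds $\mathrm{cost}(P,X)$ from above. By (1), it also bounds the cost of the partition induced by $h$.

For 2), the source sends $N(m+1)=\tilde O(k^2/\epsilon^6)$ scalars in Phase I and $kd$ in Phase II.

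For 3), computing $\pi_0(P)$ takes $O(nd\log(n/\delta))$ operations. Building $B$, while maintaining the nearest projected member of $B$ for each point, takes $O(nt\log(n/\delta))$. Computing $q$ takes $O(nd)$, and sampling takes $O(n+N\log n)$. Generating and applying $\pi$ takes $O(Nmd)$, and Phase II takes $O(krd)$. The total is
$$O\big(n(d+t)\log(n/\delta)+N\log n+Nmd\big),$$
which is $O(nd\log(n/\delta))$ when $d\ge t$ and $n\ge Nm$. ∎

### A.9 Proof of Theorem 5.2

All three reductions succeed with probability at least $(1-\delta)^3$. In that case, by (2), each projection changes the partition costs of its input by a factor of at most $a=(1+\epsilon)^2$. The server's partition is optimal for $S'$, so
$$\mathrm{cost}(S,Y)\le a\,\mathrm{opt}(S')\le a^2\,\mathrm{opt}(S).$$
Let $\mathcal P$ be the partition of $P$ formed by the source, and let $Z$ be optimal centers for $P'$. Then
$$\begin{aligned}
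\mathrm{cost}(P,X)&\le\mathrm{cost}(\mathcal P)\le a\,\mathrm{cost}(\pi_1(\mathcal P))\le a\,\mathrm{cost}(P',Y)\\
&\le\frac a{1-\epsilon}\big(\mathrm{cost}(S,Y)+\Delta\big)\le\frac{a^3}{1-\epsilon}\big(\mathrm{cost}(S,Z)+\Delta\big)\\
&\le\frac{a^3(1+\epsilon)}{1-\epsilon}\,\mathrm{opt}(P')\le\frac{(1+\epsilon)^9}{1-\epsilon}\,\mathrm{opt}(P).
\end{aligned}$$
The second line uses the coreset property at $Y$, the preceding display and $\Delta\ge0$. The third uses the coreset property at $Z$ and $\mathrm{opt}(P')\le a\,\mathrm{opt}(P)$. ∎
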